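# Who Should Act Last? Switching Between an Explorer and an Exploiter without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled exploration methods let an exploration policy collect the data from which a separate exploitation policy learns. Hyper (Wang et al., 2024) counters the resulting distribution shift by *repositioning*: the exploiter starts each episode and the explorer finishes it. We determine what such switching schedules achieve in the worst case.

The learner is given an explorer with all-policy concentrability $C$, and finite policy and value classes that are closed under policy evaluation and greedy improvement. In an episode of length $H$ it may act freely until it first calls the explorer. Afterwards it may switch as often as it likes, but may act for at most $L$ steps in a row. We prove that the minimax number of episodes is
$$C^{\Theta\left(\sqrt{H/(L+1)}\right)}$$
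when $L+1\le H/9$, $C$ exceeds a fixed polynomial in $H$, the classes have at most $C^H$ elements, and the accuracy is $1/(10\sqrt H)$ for returns in $[0,1]$.

In this regime every repositioning algorithm ($L=0$) needs $C^{\Omega(\sqrt H)}$ episodes, and a learner that only watches the explorer matches this up to a constant in the exponent. With the two phases in the opposite order, polynomially many episodes suffice.

## 1 Introduction

Curiosity-driven reinforcement learning (RL) adds an intrinsic bonus to the task reward, and its success depends on the bonus coefficient $\beta$. Decoupled methods [1] reduce this dependence by training a second policy on the task reward alone. That policy must then learn from another policy's data, which is difficult in practice [2].

Wang et al. [3] observe that such an exploiter overestimates its own value. Their algorithm, Hyper, runs the exploiter for a random number of steps and then hands the episode to the explorer. This is meant to align the data with the exploiter, without the resets that Go-Explore [4] requires.

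Their analysis is for linear MDPs, where the value class is closed under Bellman backups. Under such Bellman completeness, well-covering data already suffice for a passive learner [5]. To learn whether repositioning cures distribution shift, one has to drop completeness. One should also ask which policy ought to go first. The text and Algorithm 1 of [3] start with the exploiter, while their Algorithm 2, apparently through an exchange of symbols, starts with the explorer.

We answer both questions in a model that favors decoupling. The explorer covers every policy and is supplied for free, so there is no $\beta$ to tune. The exploiter's classes satisfy the usual assumption of approximate policy iteration. The complexity is then governed by the *takeover length* $L$, the longest run of actions that the learner takes after the explorer has acted.

Our contributions are the following.

- **An algorithm for every takeover length.** It uses $C^{O(\sqrt{H/(L+1)})}$ episodes, up to polynomial factors, and never repositions.
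- **A lower bound with a matching exponent.** It holds for $L+1\le H/9$, for $C$ at least polynomial in $H$, and for accuracy of order $1/\sqrt H$. It applies to every learner, with unlimited repositioning and any number of switches.
- **A separation between the two orders.** Under the same assumptions, explorer-first schedules have polynomial sample complexity and exploiter-first schedules do not. In particular, exploratory trajectories together with unrestricted online access cannot replace exploratory roll-ins.

## 2 Preliminaries

We consider episodic MDPs with finite state space $\mathcal S$, finite action space $\mathcal A$, horizon $H$ and a random initial state. Rewards are nonnegative and total at most $1$ in each episode. For a policy $\pi$, we write $Q_h^\pi$ and $V_h^\pi$ for its value functions, $V(\pi)$ for its expected return, and $d_h^\pi$ for its occupancy measure at step $h$. Rewards and values beyond step $H$ are zero.

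An *instance* is an MDP together with a Markov policy $\rho$, the *explorer*. At each step the learner sees the state and either chooses an action or *calls the explorer*. After a call, the action is drawn from $\rho_h(\cdot\mid s)$, and the learner sees both the action and this distribution. The learner has no other access to $\rho$.

**Definition 2.1.** Let $0\le L\le H-1$. A learner is *$L$-limited* if, after its first call in an episode, it never chooses more than $L$ consecutive actions in that episode.

Nothing is restricted before the first call, and an episode need not contain a call. Thus $L=0$ includes passive learning, ordinary online RL, and repositioning with any stopping rule. An exploration policy that the learner trains itself, with any bonus and any $\beta$, is simply part of the learner.

After $n$ episodes the learner outputs a policy $\hat\pi$ that does not call the explorer. Its *error* is $\mathbb E[V(\pi^\star)-V(\hat\pi)]$.

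## 3 Warm-up Example

A *track* has $m$ actions and a visible status $e$, which is on ($e=1$) or off ($e=0$). Each *move* uses two fresh independent variables:

- a uniform *pointer* $R\in[m]$, shown in advance only if the track is on;
- a hidden *free pass* $X\sim\mathrm{Ber}(p)$.

After action $a$, the track is on exactly when $a=R$ or $X=1$. A blind action therefore leaves it on with probability $\bar p=p+(1-p)/m$.

Given the pointers and passes, the status depends only on the last action. The uniform policy thus covers the states of every policy within a factor $m$.

Nevertheless, a track can hide a large Bellman error. Put $\eta=(1-p)/(mp)$. A move from off to on is caused either by a pass or by a lucky guess, and
$$\mathbb E\big[(-\eta)^X\mid \text{off}\to\text{on}\big]=\frac{-\eta p+(1-p)/m}{\bar p}=0 .$$
Let $z$ count the passes in $k$ moves. Given the visible history, the passes are independent, because the likelihood factorizes over moves. A track that ends on has either moved from off to on or been on throughout. Hence
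$$\mathbb E\big[e\,(-\eta)^z\mid\text{visible history}\big]=0\quad\text{unless the track was on throughout.}\tag{1}$$

Suppose that a value function has Bellman error $e(-\eta)^z$ after the $k$ moves. A policy that starts on and follows the pointers suffers mean error $(1-p-p\eta)^k$, which is close to $1$ when $k\bar p$ is small. The uniform explorer visits the offending states with probability about $1/m$, but cannot tell them from states whose error has the opposite sign. Only an unbroken run reveals the error, and each call to the explorer breaks the run with probability $1-\bar p$.

## 4 Takeover: Algorithm and Theoretical Results

The first assumption says that exploration has succeeded.

**Assumption 4.1 (Coverage).** For every policy $\pi$ and all $(h,s,a)$, we have $d_h^\pi(s,a)\le C\,d_h^\rho(s,a)$.

The second says that exact policy iteration stays inside the exploiter's classes.

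**Assumption 4.2 (Closure under policy iteration).** The learner knows a finite class $\Pi$ of deterministic Markov policies and a finite class $\mathcal F$ of functions $f=(f_1,\dots,f_H)$, with $f_h:\mathcal S\times\mathcal A\to[0,1]$. For every $\pi\in\Pi$ we have $Q^\pi\in\mathcal F$. For every $f\in\mathcal F$, some policy in $\Pi$ is greedy for $f$.

This implies $Q^\star\in\mathcal F$, but it does not imply Bellman completeness.

Algorithm 1 evaluates a policy by taking over from the explorer. It returns control for one step whenever the limit requires it, and corrects for these steps by importance weighting. It bootstraps after $k$ steps.

> **Algorithm 1: Takeover Policy Iteration**
>
> Set $K=\lceil\sqrt{H/(L+1)}\rceil$ and $k=K(L+1)$. Choose a batch size $n_0$ and any $\pi^0\in\Pi$.
>
> For $t=0,\dots,H-1$:
>
> 1. *Collection.* For each $h\in[H]$, run $n_0$ episodes. Let $I_h=\{h+j(L+1):1\le j<K\}\cap[H]$. Call the explorer at steps $1,\dots,h$, at the steps in $I_h$, and from step $h+k$ onward. Play $\pi^t$ at all other steps.
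> 2. *Evaluation.* For $f,g\in\mathcal F$, let $\widehat{\mathcal E}_h(f,g)$ be the batch average of
> $$\operatorname{sgn}\big((f_h-g_h)(s_h,a_h)\big)\cdot\prod_{i\in I_h}\frac{\mathbf 1\{a_i=\pi_i^t(s_i)\}}{\rho_i(a_i\mid s_i)}\cdot\Big[f_h(s_h,a_h)-\sum_{i=h}^{h+k-1}r_i-f_{h+k}\big(s_{h+k},\pi^t_{h+k}(s_{h+k})\big)\Big].$$
> Choose $f^t\in\arg\min_f\max_{h,g}|\widehat{\mathcal E}_h(f,g)|$.
> 3. *Improvement.* Let $\pi^{t+1}\in\Pi$ be greedy for $f^t$.
>
> Output $\pi^H$.

For $L=0$ the algorithm only watches the explorer. For $L=H-1$ it switches once, from explorer to exploiter, and is a version of classical Monte Carlo policy iteration.

### 4.1 Theoretical Result

**Theorem 4.3.** Let $9(L+1)\le H$ and $C\ge(10^6H)^{17}$. Consider instances satisfying Assumptions 4.1 and 4.2 with $|\Pi|,|\mathcal F|\le C^H$. The minimax number of episodes that an $L$-limited learner needs for error $1/(10\sqrt H)$ is
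$$C^{\Theta\left(\sqrt{H/(L+1)}\right)},$$
where the constants in $\Theta$ are absolute. Algorithm 1 attains this bound.

The two halves are Theorems A.1 and B.1, proved in the appendices. The upper bound holds for all $C$, $L$, finite classes and accuracies, and it is polynomial whenever $L=\Omega(H)$. We have not optimized the constants.

For example, take $C=(10^6H)^{17}$. Every exploiter-first learner needs $\exp(\Omega(\sqrt H\log H))$ episodes in the worst case, while an explorer-first learner needs $\mathrm{poly}(H)$.

## 5 Repositioning & Takeover

### 5.1 Why Repositioning Does Not Suffice

Repositioning does reveal the error in Section 3, because the exploiter can follow the pointers from the start. The hard instance therefore runs exponentially many tracks with one shared action. Each track defines a candidate $Q^\star$. A wrong candidate overestimates its greedy policy, as in the experiment of [3], but running that policy tests only a tiny fraction of the candidates.

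The true candidate needs zero Bellman error, yet its track must look like all the others. We achieve this by correlating its hidden losses with a shared coin that compensates every track. By (1), this correlation is invisible outside unbroken runs.

The coin carries the optimal policy into a region where rewards identify the true track. The explorer reaches that region by another route, which the learner cannot imitate. Rewards there are paid through one more track, so they become informative only after a long unbroken run. The learner therefore needs the explorer's roll-in and its own long roll-out in the same episode.

### 5.2 The Takeover Length

A run of $k$ steps meets about $k/(L+1)$ forced calls, and surviving them costs $C^{\Theta(k/(L+1))}$ episodes. Bootstrapping every $k$ steps can amplify errors by $C^{\Theta(H/k)}$. The two costs balance at $k\approx\sqrt{H(L+1)}$. The lower bound shows that no other use of the data improves this exponent by more than a constant factor.

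## 6 Related Work

**Switching schedules.** Switching within episodes has been studied empirically in [3, 6]. Rolling out the learner from an exploratory distribution is the basis of conservative policy iteration [7] and PSDP [8]. The polynomial end of our upper bound is a version of approximate policy iteration [9] and is not new. The opposite order is useful when the second policy is an expert whose values are informative [10, 11]. Our explorer promises only coverage.

**Passive learning.** Foster et al. [12] show that realizability and concentrability are insufficient for offline RL. The closest work to ours is Jia et al. [13], who prove hardness of policy evaluation from trajectories. We borrow from these papers the idea of hiding states with canceling errors behind random labels. Our payout phase plays the role of the instance in [13]. Their learners cannot act, and with a constant number of candidate policies, online access would resolve the ambiguity at once. Partial coverage is treated in [14]. Our sign tests are in the tradition of Scheffé tournaments [15] and BVFT [16].

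**Interactive learning.** Hybrid RL combines offline data with online access, and is efficient under Bellman completeness and low bilinear rank [17]. Our case $L=0$ contains this protocol. Under coverability, online RL is efficient with Bellman completeness [18], and realizability alone suffices if visited states can be restored [19]. Our instances satisfy the assumptions of [19], so repositioning cannot substitute for such resets.

Krishnamurthy et al. [20] and Li [21] prove lower bounds for policy learning without a small value class. Li also obtains an $\exp(\Theta(\sqrt H))$ rate, for realizable policy classes with exploratory resets and pushforward concentrability. In our setting exploratory resets make the problem polynomial, and the rate measures the cost of restricting them.

## 7 Conclusion

For a covering explorer and classes closed under policy iteration, we determined the worst-case sample complexity at each takeover length, up to a constant in the exponent, in the regime of Theorem 4.3. Repositioning changes the exponent by at most a constant factor, whereas takeovers of length $\Omega(H)$ make learning polynomial.

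The result is statistical and worst-case, so it does not contradict the empirical gains in [3]. The hard instances use polynomially many actions and classes that share a parameter across steps. We leave open whether the lower bound persists for classes that are products over steps.

## Appendix A: Proof of the Upper Bound

**Theorem A.1.** Let $0\le L\le H-1$, $\epsilon\in(0,1)$ and $K=\lceil\sqrt{H/(L+1)}\rceil$. Under Assumptions 4.1 and 4.2, Algorithm 1 is $L$-limited and, for a suitable $n_0$, has error at most $\epsilon$ after
$$O\!\left(H^7\,C^{4K-2}\,\epsilon^{-2}\log(2H|\mathcal F|/\epsilon)\right)$$
episodes.

*Proof.* The learner's runs have length at most $L$ by construction.

Any reachable state has $d_h^\rho(s)>0$. Apply Assumption 4.1 to the policy that follows $\rho$ and then plays $a$ at step $h$. This gives $\rho_h(a\mid s)\ge1/C$. Each term averaged in $\widehat{\mathcal E}_h$ therefore has absolute value at most $2C^{K-1}$.

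Set
$$\zeta=\frac{\epsilon}{8KH^2C^K},\qquad n_0=\left\lceil 8C^{2K-2}\zeta^{-2}\log(4H^2|\mathcal F|^2/\epsilon)\right\rceil .$$
By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$, every $\widehat{\mathcal E}_h(f,g)$ in every iteration is within $\zeta$ of its conditional mean $\mathcal E_h(f,g)$. We work on this event.

Fix an iteration $t$, and write $Q=Q^{\pi^t}\in\mathcal F$. Let $\pi'$ follow $\rho$ through step $h$ and $\pi^t$ afterwards. A change of measure and the Bellman equation for $Q$ give
$$\mathcal E_h(f,g)=\mathbb E^{\pi'}\Big[\operatorname{sgn}\big((f_h-g_h)(s_h,a_h)\big)\Big((f-Q)_h(s_h,a_h)-(f-Q)_{h+k}(s_{h+k},a_{h+k})\Big)\Big].$$
In particular $\mathcal E_h(Q,g)=0$. By the choice of $f^t$, we have $|\mathcal E_h(f^t,g)|\le2\zeta$ for all $h$ and $g$.

Let $D_h=\mathbb E_{d_h^\rho}|f_h^t-Q_h|$. Taking $g=Q$ and applying Assumption 4.1 to $\pi'$ gives
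$$D_h\le2\zeta+C\,D_{h+k}.$$
Since $Kk\ge H$, it follows that $D_h\le2\zeta KC^{K-1}=\epsilon/(4H^2C)$.

By Lemma C.1, $\pi^H$ is $\epsilon/2$-optimal. The failure event adds at most $\epsilon/2$ to the error. The algorithm uses $H^2n_0$ episodes, and $K^2\le4H$. ∎

## Appendix B: Proof of the Lower Bound

**Theorem B.1.** Suppose that $J=\lfloor\frac13\sqrt{H/(L+1)}\rfloor\ge1$ and $C\ge(10^6H)^{17}$. There are finite $\mathcal S,\mathcal A,\Pi,\mathcal F$, with $|\mathcal A|\le C$ and $|\Pi|,|\mathcal F|\le C^J$, such that the following holds. Every $L$-limited learner that uses at most $C^{J/36}$ episodes has error greater than $1/(10\sqrt H)$ on some instance satisfying Assumptions 4.1 and 4.2.

Theorem 4.3 follows from Theorems A.1 and B.1. In its regime, both $J$ and $K$ are $\Theta(\sqrt{H/(L+1)})$, and the other factors in Theorem A.1 are $C^{O(1)}$.

We first construct MDPs whose states have a *visible* part and a *hidden* part, and consider learners that see only the visible part. Lemma C.2 then converts them into fully observed MDPs.

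### B.1 Parameters and Value Tables

Set
$$B=\lfloor C^{1/17}\rfloor,\quad \lambda=1/B,\quad p=\lambda^2,\quad m=B^4,\quad N=m^{2J},\quad \tau=\frac1{2J},$$
and let $\mathcal A=[m]$. Then $H\lambda\le10^{-6}$. The quantities of Section 3 satisfy $\bar p\le2\lambda^2$ and $\eta\le\lambda^2$. Define
$$\delta_z=(1-2\lambda)(-\eta)^z,\qquad \alpha_z=\lambda+\delta_z .$$
Thus $\alpha_0=1-\lambda$, and $|\delta_z|\le\lambda^2$ for $z\ge1$. In all cases $0<\alpha_z\le1-\lambda$.

A *$(k,q)$-course* has $J$ stages, each consisting of $k$ moves followed by one *review*. Number its steps $t=1,\dots,T$, where $T=J(k+1)\le H$. Let $j_t$ be the number of reviews at steps $t,\dots,T$.

The course's *table* $w_t(\ell,e)$, for $\ell\in\mathbb Z$ and $e\in\{0,1\}$, is defined backward from $w_{T+1}(\ell,e)=e\,\mathbf 1\{\ell\ge0\}$. At a move,
$$w_t(\ell,1)=w_{t+1}(\ell,1),\qquad w_t(\ell,0)=\bar p\,w_{t+1}(\ell,1)+(1-\bar p)\,w_{t+1}(\ell,0).$$
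At a review, put $\tilde w_t(\ell,e)=q\,w_{t+1}(\ell+1,e)+(1-q)\,w_{t+1}(\ell,e)$, and set
$$w_t(\ell,1)=\lambda\,\tilde w_t(\ell-1,1)+(1-\lambda)\,\tilde w_t(\ell,1),\qquad w_t(\ell,0)=\tilde w_t(\ell,0).$$

**Lemma B.2.**

(a) The functions $w_t$ and $\tilde w_t$ take values in $[0,1]$ and are nondecreasing in $\ell$. Moreover, $w_t(\ell,e)$ is constant in $\ell$ for $\ell\ge j_t$.

(b) We have $w_t(\ell,0)\le\lambda\,w_t(\ell,1)$, and likewise for $\tilde w_t$.

(c) We have $w_1(0,1)\ge0.99$.

(d) For every review $t$ and all $\ell,z$, there is $\xi=\xi_t(\ell,z)\in[0,1]$ such that
$$\alpha_z\,\tilde w_t(\ell-1,0)+(1-\alpha_z)\big[\xi\,\tilde w_t(\ell,1)+(1-\xi)\,\tilde w_t(\ell,0)\big]=w_t(\ell,0).\tag{2}$$

*Proof.* Part (a) follows by backward induction.

For (b), suppose that $w_{t+1}(\cdot,0)\le u\,w_{t+1}(\cdot,1)$. This inequality passes to $\tilde w_t$. It holds for $w_t$ with $u+\bar p$ at a move, and with $u/(1-\lambda)$ at a review. Starting from $u=0$, we always have $u\le H\bar p/(1-\lambda)^J\le4H\lambda^2\le\lambda$.

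For (c), monotonicity gives $w_1(0,1)\ge(1-\lambda)^J\ge0.99$.

For (d), the left side of (2) is at most $\tilde w_t(\ell,0)$ at $\xi=0$, by (a). At $\xi=1$ it is at least $\lambda\tilde w_t(\ell,1)\ge\tilde w_t(\ell,0)$, by (b). It is continuous in $\xi$. ∎

### B.2 The Instances

A track in a course has a visible status $e$, a visible *strike count* $b$, and a hidden count $z$ of the passes in the current stage. It starts with $e=1$ and $b=z=0$. Whenever it is on, it displays a fresh uniform pointer. When it is off, its pointer is drawn after the action and is not part of the state. The course also has a visible *budget* $c$, and the track's *level* is $\ell=c-b$.

Moves are as in Section 3. A review ignores the action and updates the track as follows, using the values of $\ell$ and $z$ from before the review.

- With probability $\alpha_z$ the track is *struck*, and $b$ increases by one.
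- A track that is on stays on. A track that is off and is not struck turns on with probability $\xi_t(\ell,z)$. Otherwise it stays off.
- The count $z$ is reset to zero.

There are two absorbing states, goal and failure. The only reward is $1$ for being in the goal at step $H$. To *stop with mean $v$* is to enter the goal with probability $v$ and the failure state otherwise.

For $\theta\in\{0,1,\dots,N\}$, the MDP $M_\theta$ has five phases. The model $M_0$ serves only for comparison.

**1. Password ($J$ steps).** Each state contains a fresh hidden uniform symbol in $[m]$. A visible flag records whether every action so far has matched its symbol.

**2. Lottery (one step, action ignored).** Let $w$ be the table of the $(J,\lambda)$-course, and put
$$\omega=\frac{w_1(0,1)}{\frac1{J+1}\sum_{c=0}^Jw_1(c,1)}\in[0.99,1].$$
If the password failed, set $c=0$. If it succeeded, then with probability $\omega$ draw $c$ uniformly from $\{0,\dots,J\}$, and otherwise stop with mean $V_0$, defined below.

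**3. Search.** Run a $(J,\lambda)$-course with $N$ tracks. The tracks share the action and the budget, and use independent randomness. Each review also draws a *pardon* $y\in\{0,1\}$ and replaces $c$ by $\min\{c+y,J\}$.

The pardon is an independent $\mathrm{Ber}(\lambda)$ variable, with one exception. If $\theta\ge1$ and track $\theta$ is on, then its strike indicator $\sigma$ and the pardon have the following joint law, where $z=z_\theta$:

| | $y=0$ | $y=1$ |
|---|---|---|
| $\sigma=0$ | $(1-\lambda)^2-\delta_z$ | $\lambda(1-\lambda)$ |
| $\sigma=1$ | $\lambda(1-\lambda)$ | $\lambda^2+\delta_z$ |

The entries are nonnegative. The strike probability is still $\alpha_z$, and the law of $y-\sigma$ does not depend on $z$.

**4. Test (one step).** This is step $T+1$ of the search course. Action $a$ produces the visible vector $\chi$ given by
$$\chi_i=e_i\,\mathbf 1\{\ell_i\ge0\}\,\frac{m\mathbf 1\{a=R_i\}-1}{m-1},\qquad i\in[N].$$
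This vector stays in the state, and the $N$ tracks and their budget are discarded. Put $\chi_0=0$.

**5. Payout.** Run a $(J(L+1),0)$-course with one new track and budget $0$. Let $w'$ be its table. At each review, with probability $\tau$ and independently of everything else, the episode stops instead of updating the track. The *payoff* is then
$$Y=\tau^{-1}(1-\tau)^{j_t}\,e\,\delta_z\,\big(w'_{t+1}(\ell,1)-w'_{t+1}(\ell-1,1)\big).$$
If the course is completed, the episode stops at the next step with payoff $Y=e\,\mathbf 1\{b=0\}$. In both cases it stops with mean
$$\tfrac12+\tfrac\tau4(1+\chi_\theta)Y .$$
This lies in $[0,1]$, since $|Y|\le1/\tau$ and $0\le1+\chi_\theta\le2$.

The five phases take at most $J^2(L+2)+3J+3\le8J^2(L+1)<H$ steps. Define
$$\Gamma=\tfrac\tau4(1-\tau)^Jw'_1(0,1),\qquad V_0=\tfrac12+\Gamma .$$

**The explorer.** In the password phase, $\rho$ plays the hidden symbol with probability $1-\tau$ and a uniform action otherwise. Everywhere else it is uniform. It does not depend on $\theta$.

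**The policies.** For $i\in[N]$, the policy $\pi_i$ plays the pointer of track $i$ during the search and the test. During the payout it plays the pointer of the payout track. Whenever no such pointer is displayed, it plays action $1$. Let $\Pi=\{\pi_1,\dots,\pi_N\}$.

### B.3 Verifying the Assumptions

**Lemma B.3 (Closure).** There is a class $\mathcal F$ of at most $2N$ functions of the visible state and the action such that Assumption 4.2 holds in every $M_\theta$ with $\theta\ge1$. The optimal value of each such $M_\theta$ is at least $V_0+0.06/J$. The optimal value of $M_0$ is $V_0$.

*Proof.* Fix $\theta\ge1$. Let $U$ equal $1$ in the goal and $0$ in the failure state. Elsewhere let
$$U=\begin{cases}V_0+\Gamma\,w_1(0,1)&\text{in the password and the lottery},\\ V_0+\Gamma\,w_t(\ell_\theta,e_\theta)&\text{in the search and the test},\\ \tfrac12+\tfrac\tau4(1+\chi_\theta)(1-\tau)^{j_t}\,w'_t(\ell,e)&\text{in the payout}.\end{cases}$$
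We claim that, given any full state and action, the expected next value of $U$ depends only on the visible state and the action. We also claim that it is at most the current value of $U$, with equality for the action of $\pi_\theta$.

*Moves.* If the relevant track is off, every action turns it on with probability $\bar p$, as in the table. If it is on, its pointer keeps it on. This is best by Lemma B.2(b).

*Search reviews.* The cap on $c$ has no effect on values. When it applies, the new level is at least $j_{t+1}$, and Lemma B.2(a) applies. If track $\theta$ is off, the claim is (2). If it is on, it stays on, and $y-\sigma$ has the law of the difference of two independent $\mathrm{Ber}(\lambda)$ variables. This is the recursion for $w_t(\ell,1)$.

*Payout reviews.* If the track is off, then $Y=0$ and (2) applies. If it is on and the episode continues, the expected next table entry is
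$$w'_t(\ell,1)-\delta_z\big(w'_{t+1}(\ell,1)-w'_{t+1}(\ell-1,1)\big).$$
Multiplying by $(1-\tau)^{j_t}$ and adding $\tau Y$ gives $(1-\tau)^{j_t}w'_t(\ell,1)$, as required. The final payoff equals the terminal table entry.

*Test.* The next value is $V_0+\Gamma\chi_\theta$. The action of $\pi_\theta$ maximizes it and gives $\chi_\theta=e_\theta\mathbf 1\{\ell_\theta\ge0\}$.

*Lottery and password.* By the choice of $\omega$, both values of the flag lead to expected value $V_0+\Gamma w_1(0,1)$.

This proves the claims. So $U$ is the optimal value function, and $f_\theta:=Q^\star=Q^{\pi_\theta}$ depends only on the visible state and the action. The advantage over $V_0$ is
$$\Gamma w_1(0,1)\ge\tfrac1{8J}\cdot\tfrac12\cdot0.99^2\ge0.06/J.$$
The payout calculation with $\chi_0=0$ shows that $M_0$ has optimal value $V_0$.

Now let $i\ne\theta$. The policy $\pi_i$ agrees with $\pi_\theta$ during the payout. Its test action is independent of the fresh pointer $R_\theta$, so $\chi_\theta$ has mean zero given any earlier state and action. Hence $Q^{\pi_i}$ equals $V_0$ at all nonabsorbing states before the test, and equals $f_\theta$ elsewhere. Call this function $g_\theta$. It does not depend on $i$, and $\pi_\theta$ is greedy for it.

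Take $\mathcal F=\{f_i,g_i:i\in[N]\}$. ∎

**Lemma B.4 (Coverage).** In every $M_\theta$ with $\theta\ge1$, Assumption 4.1 holds for full states. This includes policies that see the hidden variables.

*Proof.* Let $\kappa_h$ be the supremum of $d_h^\pi(s)/d_h^\rho(s)$ over policies $\pi$ and reachable nonabsorbing states $s$. If step $h$ ignores the action, then $\kappa_{h+1}\le\kappa_h$.

*Password and lottery.* The explorer keeps the flag true with probability at least $1/2$. It makes the flag false at the first step with probability at least $1/(4J)$. The current symbol is uniform under every policy. Hence $\kappa_h\le4J$ up to and including the first search step.

*Search.* Draw in advance all passes, pointers and strikes of the $N$ tracks, and call them $Z$. Their joint law does not depend on the policy. Draw each pardon when it is needed, from its conditional law given the strike, count and status of track $\theta$.

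Immediately after a move, the state is a function $F_h(Z,a,c)$ of $Z$, the last action and the budget. For a state $s$ with budget $c$, every policy therefore satisfies
$$d_h^\pi(s)\le\sum_{a}\mathbb P\big(F_h(Z,a,c)=s\big).\tag{3}$$

Now run the explorer and condition on $Z$. It starts the search with budget $c$ with probability at least $1/(4(J+1))$. Each review gives a pardon with probability at most $3\lambda$, for the following reasons.

- If $z_\theta=0$, track $\theta$ is on with probability $1/m$. The pardon probability is then at most $\lambda+1/m$.
- If $z_\theta\ge1$, the pardon probability is $\lambda$ when the track is off. When it is on, the two rows of the joint law give at most $\lambda/(1-2\lambda)$ and $2\lambda^2/(\lambda-\lambda^2)$.

So with probability at least $1/2$ there has been no pardon. The last action is uniform and independent of these events. Thus $d_h^\rho(s)$ is at least the right side of (3) divided by $8(J+1)m$. Since reviews ignore the action, $\kappa_h\le8(J+1)m$ throughout the search and at the test.

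*Test and payout.* The uniform test action costs a further factor $m$ for the law of $\chi$. The passes, pointers, strikes and stopping coins of the payout are independent of $\chi$. Together with the last action, they determine the track after a move and whether the episode has stopped. The argument of (3) costs one more factor $m$. Hence $\kappa_h\le8(J+1)m^3$ for all $h$.

Absorbing states are entered only at steps that ignore the action, so they obey the same bound. The explorer gives each action probability at least $\tau/m$ in the password phase and $1/m$ elsewhere. The state-action ratio is therefore at most
$$\max\{8J^2m,\;8(J+1)m^4\}\le B^{17}\le C.\qquad∎$$

### B.4 Indistinguishability

Fix an $L$-limited learner that sees only visible states. Its *transcript* consists of everything it has seen and done. For $\theta\ge1$, an episode *exposes* $\theta$ when it reaches one of the following situations.

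- **(E1)** A search review, with track $\theta$ on throughout the stage.
- **(E2)** A payout review, with $\chi_\theta\ne0$ and the payout track on throughout the stage.
- **(E3)** The end of the payout course, with $\chi_\theta\neq0$ and no strike on the payout track.

Each of these is determined by the transcript.

**Lemma B.5.** The total variation distance between the transcripts in $M_0$ and $M_\theta$ is at most the probability, in $M_0$, that some episode exposes $\theta$.

*Proof.* It suffices to show that, before exposure, the next observation has the same conditional law in both models. We can then couple the transcripts until exposure.

Hidden counts are reset at each review. Moves have the same kernel in both models, and their visible outcomes do not depend on the counts. Actions within a course depend only on the transcript and on independent randomness. Therefore, given the transcript, the passes of the current stage are independent across tracks and moves, with the same laws in both models. By (1), $\mathbb E[e\,\delta_z\mid\text{transcript}]=0$ for every track that was not on throughout the stage.

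The models differ in only three places.

1. At a search review with $e_\theta=1$, the laws of $(\sigma,y)$ differ. Both are affine in $\delta_{z_\theta}$, and both reduce to $\mathrm{Ber}(\lambda)\otimes\mathrm{Ber}(\lambda)$ when $\delta_{z_\theta}$ is replaced by $0$. Outside (E1), their conditional averages therefore agree. The other tracks are updated conditionally independently of $(z_\theta,\sigma,y)$.
2. At a stop during a payout review, the goal probabilities differ by $\frac\tau4\chi_\theta Y$. Outside (E2), this has conditional mean zero.
3. At the end of the payout course, the same difference vanishes outside (E3). ∎

**Lemma B.6.** In $M_0$, every episode satisfies
$$\frac1N\sum_{\theta=1}^N\mathbb P(\text{the episode exposes }\theta)\le(12\lambda)^J .$$

*Proof.* We begin with (E1). Fix a search stage and draw its passes and pointers in advance. For $\mathbf a\in[m]^J$, let $S_{\mathbf a}$ count the tracks that have a pass or have pointer $a_t$ at every move $t$ of the stage. Then $S_{\mathbf a}\sim\mathrm{Bin}(N,\bar p^J)$. However the actions are chosen, at most $\max_{\mathbf a}S_{\mathbf a}$ tracks stay on throughout. By Jensen's inequality,
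$$\mathbb E\max_{\mathbf a}S_{\mathbf a}\le\log\sum_{\mathbf a}\mathbb E\exp(S_{\mathbf a})\le J\log m+2N\bar p^J .$$
Summing over stages, (E1) contributes at most $J^2\log(m)/N+2J\bar p^J$ to the average.

For (E2) and (E3), we split into two events.

*The explorer is called during the password phase.* Since the learner is $L$-limited, each payout stage then contains at least $J$ moves made by the explorer. Given the past, each of these leaves the track on with probability $\bar p$. So (E2) contributes at most $J\bar p^J$.

Strikes are independent across stages. A stage has no strike with probability at most
$$\mathbb P(z\ge1)+(1-\alpha_0)\le Hp+\lambda\le2\lambda .$$
So (E3) contributes at most $(2\lambda)^J$.

*The explorer is not called during the password phase.* The probability that this happens and the password succeeds is at most $m^{-J}$. If the password fails, the search starts with $c=0$, and $\chi_\theta\ne0$ requires at least as many pardons as strikes on track $\theta$. Consider the $2J$ events "review $j$ gives a pardon" and "review $j$ does not strike track $\theta$". At least $J$ of them must occur. In $M_0$ they are independent, and each has probability at most $2\lambda$. This contributes at most $\binom{2J}{J}(2\lambda)^J\le(8\lambda)^J$.

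Finally, $J^2\log(m)/N+m^{-J}\le2m^{-J}\le\lambda^J$ and $3J\bar p^J\le\lambda^J$. The total is at most $(2+2^J+8^J)\lambda^J\le(12\lambda)^J$. ∎

### B.5 Proof of Theorem B.1

Let $n=\lfloor C^{J/36}\rfloor$. Since $C\le B^{18}$, we have $n\le B^{J/2}$. Apply Lemma C.2 for $n+1$ episodes with tolerance $0.001/J$. By Lemmas B.3 and B.4, the resulting fully observed instances satisfy both assumptions. Also $|\mathcal A|=B^4\le C$ and $2N=2B^{8J}\le C^J$.

Take any $L$-limited learner that uses at most $n$ episodes, and append one episode that runs its output. The extended learner is still $L$-limited. Draw $\theta$ uniformly from $[N]$, and draw the decoder as in Lemma C.2. At a cost of $0.001/J$ in total variation, we may assume that the learner sees only visible states.

In $M_0$, the last episode has expected return at most $V_0$. By Lemmas B.5 and B.6,
$$\mathbb E\,V(\hat\pi)\le V_0+(n+1)(12\lambda)^J+\frac{0.001}{J}.$$
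Since $\sqrt B\ge1000$,
$$(n+1)(12\lambda)^J\le2(12/\sqrt B)^J\le\frac{0.024}{J}.$$
The optimal value is at least $V_0+0.06/J$. The average error is therefore at least $0.035/J$, which exceeds $1/(10\sqrt H)$ because $J\le\sqrt H/3$. Some choice of $\theta$ and decoder has at least this error. ∎

## Appendix C: Auxiliary Lemmas

The first lemma is a finite-horizon form of the error propagation bound in [9].

**Lemma C.1.** Suppose that Assumption 4.1 holds. For $t=0,\dots,H-1$, let $\pi^{t+1}$ be greedy for $f^t$, where $\mathbb E_{d_h^\rho}|f_h^t-Q_h^{\pi^t}|\le\varepsilon$ for all $h$. Then $V(\pi^\star)-V(\pi^H)\le2H^2C\varepsilon$.

*Proof.* Let
$$\Delta_h^t(s)=\max_aQ_h^{\pi^t}(s,a)-Q_h^{\pi^t}\big(s,\pi_h^{t+1}(s)\big).$$
This is at most the sum of $|f_h^t-Q_h^{\pi^t}|$ at the two actions involved. By Assumption 4.1, its mean under any policy is at most $2C\varepsilon$.

The performance difference identity gives
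$$V_h^{\pi^{t+1}}(s)\ge\max_aQ_h^{\pi^t}(s,a)-\mathbb E^{\pi^{t+1}}\Big[\sum_{i\ge h}\Delta_i^t(s_i)\,\Big|\,s_h=s\Big].$$
Put $G_h^t=\mathbb E^{\pi^\star}\big[V_h^\star(s_h)-V_h^{\pi^t}(s_h)\big]$. Bounding the maximum below by its value at $\pi_h^\star(s)$ yields
$$G_h^{t+1}\le G_{h+1}^t+2HC\varepsilon .$$
Iterate this $H$ times and use $G_{H+1}^0=0$. ∎

The second lemma is the random labeling device of [12, 13].

**Lemma C.2.** Fix a number of episodes and a tolerance $\gamma>0$. For each $M_\theta$ there is a random fully observed instance, on a finite state space that does not depend on $\theta$, with the following properties.

(a) Every realization has the same optimal value as $M_\theta$ and satisfies the conclusions of Lemmas B.3 and B.4.

(b) Every learner has a counterpart, not depending on $\theta$, that sees only visible states and obeys the same takeover limit. The laws of their transcripts differ by at most $\gamma$ in total variation.

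*Proof.* For a visible state $o$, let $\mathcal Z(o)$ be its set of hidden values. Let $\Lambda$ be a large common multiple of the sizes $|\mathcal Z(o)|$. Independently for each $o$, draw a uniformly random *decoder* $D_o:[\Lambda]\to\mathcal Z(o)$ whose fibers have equal size.

The new states are the pairs $(o,u)$ with $u\in[\Lambda]$. Both the dynamics and the explorer treat $(o,u)$ as $(o,D_o(u))$. Upon entering $(o,z)$, the label $u$ is drawn uniformly from $D_o^{-1}(z)$. Members of $\Pi$ and $\mathcal F$ ignore labels.

For a fixed decoder, labels only supply additional randomness. Values, state occupancy ratios and the explorer's action probabilities are therefore unchanged. This proves (a).

For (b), let $T_0$ be the total number of steps, and let $Z_0=\max_o|\mathcal Z(o)|$. Condition on the past full states and labels, and on the current $(o,z)$. The next label repeats an earlier label of $o$ with probability at most $T_0Z_0/\Lambda$. If it does not, then by the symmetry of the decoder it is uniform among the unseen labels. Its conditional law is thus within $2T_0Z_0/\Lambda$ of the uniform law on $[\Lambda]$.

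The counterpart runs the original learner and supplies independent uniform labels itself. The two interactions can be coupled to agree except with probability $2T_0^2Z_0/\Lambda$. This is at most $\gamma$ for large $\Lambda$, whatever the learner. ∎
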